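# The range of validity of the finite-width expansion in deep Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zavatone-Veth, Canatar, Ruben and Pehlevan conjectured that the posterior statistics of the hidden layers of a wide Bayesian network have asymptotic expansions in prior cumulants, with a universal leading term. We prove this to all orders for a broad class of feedforward networks of fixed depth. We then determine how far the expansion extends when the depth $L$ and the inverse temperature $\beta$ grow with the width $n$. For critical ReLU networks the required width is of order $L+LB/\log^2(eL^2/B)$, where $B$ is $\beta$ clipped to $[1,L^2]$. For $\log^2L\ll\beta\ll L^2$ we find the threshold with its exact constant. Above it, the expansion is correct to all orders. Just below it, every correction in the series still tends to zero, but the true posterior kernel diverges.

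## 1 Introduction

At infinite width, the hidden layer kernels of a Bayesian neural network do not depend on the targets, so representation learning is a finite-width effect. Conjecture 1 of Zavatone-Veth et al. [1] describes this effect. It asserts that the posterior cumulants of hidden layer observables have asymptotic series in prior cumulants, and it gives the leading correction to the mean.

The derivation in [1] is formal, and it holds depth and temperature fixed. Its authors leave open bounds on the remainder, the case of growing depth, and the possibility of non-perturbative contributions. We address all three questions:

- We prove the expansion to all orders for fully connected and convolutional networks of fixed depth, allowing skip connections, non-smooth activations and singular kernels (Theorem 1).
- For ReLU and leaky ReLU networks, we prove it uniformly in depth and temperature above a width threshold that is optimal up to constants (Theorem 2). A small depth-to-width ratio is not always enough.
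- At intermediate temperatures we locate the threshold exactly, and show that it is a first-order transition invisible at every order of the series (Theorem 3).

## 2 Preliminaries

### 2.1 Networks and posterior

We use the setting of [1]. The network has $L=d-1$ hidden layers of widths $n_\ell$, Gaussian priors, and a linear readout with $n_d$ outputs. The $p$ training inputs have Gram matrix $G_{xx}$. The targets form a matrix $Y\in\mathbb R^{p\times n_d}$, and $G_{yy}=YY^\top/n_d$. The likelihood is Gaussian with variance $1/\beta$. The dataset is fixed throughout.

Let $K^{(\ell)}$ be the postactivation kernel of layer $\ell$. Let $K$ be the covariance of each output given the hidden layers, so that $K=\sigma_d^2K^{(L)}$ for a plain readout of variance $\sigma_d^2$. A subscript $\infty$ denotes an infinite-width value. After the readout is integrated out [1, Appendix B], the posterior has density proportional to $e^{-S}$ with respect to the prior, where

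$$S(K)=\tfrac12\operatorname{tr}\big[Y^\top(K+\beta^{-1}I)^{-1}Y\big]+\tfrac{n_d}{2}\log\det(K+\beta^{-1}I).\tag{1}$$

We write $\mathbb P$, $\mathbb E$, $\operatorname{cov}$ and $\mathbb K$ for prior probabilities, means, covariances and joint cumulants. Posterior means are $\langle O\rangle$, and posterior joint cumulants are $\langle O_1;\dots;O_m\rangle$. Set

$$\xi=\sum_{\ell=1}^L\frac1{n_\ell},\qquad\Gamma=K_\infty+\beta^{-1}I,\qquad\Phi=\Gamma^{-1}G_{yy}\Gamma^{-1}-\Gamma^{-1}.$$

### 2.2 The perturbation series

An *observable* is a fixed smooth function, of at most polynomial growth, of the kernels at a fixed number of layers. The choice of layers is arbitrary. The terms of the series for $\langle O_1;\dots;O_m\rangle$ are

$$T_k=\frac{(-1)^k}{k!}\,\mathbb K(O_1,\dots,O_m,\underbrace{S,\dots,S}_{k}).\tag{2}$$

For each $m,N\ge1$, we seek the following bounds with a small parameter $\varepsilon$:

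$$|T_k|\le C\xi^{m-1}\varepsilon^k\qquad(0\le k\le N),\tag{3}$$

$$\Big|\langle O_1;\dots;O_m\rangle-\sum_{k<N}T_k\Big|\le C\varepsilon^{N+m-1},\tag{4}$$

$$\Big|\langle O\rangle-\mathbb EO-\frac{n_d}2\sum_{\mu,\nu}\Phi_{\mu\nu}\operatorname{cov}(O,K_{\mu\nu})\Big|\le C\varepsilon^2.\tag{5}$$

The approximation in (5) is the formula conjectured in [1]. Positive constants $C,c$ may depend on the dataset, the activations, the functions defining the observables, $m$ and $N$. They never depend on the widths.

## 3 Perturbation theory at fixed depth

Call a network *layered* if, given the earlier layers, the units of layer $\ell$ have independent preactivations $\mathbf g\sim\mathcal N(0,\mathcal A_\ell)$, with

$$\mathcal A_\ell=A_\ell+\sum_{k<\ell}\mathcal A_{\ell k}(K^{(k)}).$$

Here $A_\ell\succeq0$, and the linear maps $\mathcal A_{\ell k}$ preserve positive semidefiniteness. The vector $\mathbf g$ is indexed by examples and, if present, spatial positions. The kernel $K^{(\ell)}$ is the average of $\phi_\ell(\mathbf g)\phi_\ell(\mathbf g)^\top$ over units, and $K=\mathcal A_{L+1}$. This class includes biases, convolutions, average pooling, and skip connections with independent weights.

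**Theorem 1.** *Fix $\beta$ and a layered architecture whose activations are Borel functions of at most linear growth. For any dataset and all sufficiently small $\xi$, the bounds (3)–(5) hold with $\varepsilon=\xi$.*

The proof is in Appendix B. At fixed $\beta$, the derivatives of $S$ are bounded, and the proof shows that $K-K_\infty$ is $O(\xi^{1/2})$ in every $L^j$. We may therefore replace $S$ in (2) by a Taylor polynomial of high enough degree. This expresses the series through joint prior cumulants with the entries of $K$, as in the original conjecture.

## 4 Deep rectifier networks

We now take a fully connected network with no biases, equal widths $n$, and unit prior variances. The activation has slope $\alpha_+$ on the positive axis and $\alpha_-$ on the negative axis, where

$$\alpha_+>\alpha_-\ge0,\qquad\alpha_+^2+\alpha_-^2=2.$$

The case $\alpha_-=0$ is ReLU with He initialization. We assume that $p\ge2$ and that the inputs are nonzero and pairwise non-parallel. From here on, **constants do not depend on $L$, on $\beta$, or on the layers observed**.

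Let $r_\mu^2=[G_{xx}]_{\mu\mu}$, and let $\Pi$ be the orthogonal projection onto $\mathbf r^\perp\subset\mathbb R^p$. Angles between representations are measured by

$$q^{(\ell)}_{\mu\nu}=1-K^{(\ell)}_{\mu\nu}\big/\big(K^{(\ell)}_{\mu\mu}K^{(\ell)}_{\nu\nu}\big)^{1/2}.$$

### 4.1 The width threshold at all temperatures

We have $\xi=L/n$. Define

$$B=\max\{1,\min(\beta,L^2)\},\qquad t=\log\frac{eL^2}{B},\qquad n_*=L+\frac{LB}{t^2},$$

$$b=1+\frac B{\sqrt L}+\frac{B^2}{L^2},\qquad\varepsilon=b\xi.$$

Since $B/L^2=e^{1-t}$ and $t\le\log(eL^2)$, we have $\varepsilon\le Cn_*/n$.

**Theorem 2.**

*(a) There is a constant $C_0$ such that (3)–(5) hold whenever $n\ge C_0n_*$ and $\beta\le L^2e^{n/(C_0L)}$.*

*(b) Suppose $\Pi Y\ne0$. There are constants $\rho_0,c>0$ with the following property. Let $\mathcal N$ be the event that all $K^{(L)}_{\mu\mu}$ and $q^{(L)}_{\mu\nu}$ are within a factor $e^{\pm\rho_0}$ of their infinite-width values. If $L/c\le n\le cn_*$, then $\mathcal N$ has prior probability at least $1-e^{-cn/L}$ and posterior probability at most $e^{-cB}$.*

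The proof is in Appendix D. The second condition in (a) follows from the first whenever $\beta\le L^2e^{L^2}$. The threshold has three regimes:

| Inverse temperature | Order of $n_*$ |
|---|---|
| $\beta\lesssim\log^2L$ | $L$ |
| $\log^2L\lesssim\beta\le L^2$ | $\beta L/\log^2(eL^2/\beta)$ |
| $\beta\ge L^2$ | $L^3$ |

Part (b) shows that the second term of $n_*$ is necessary. The first is needed even for the prior to concentrate: for ReLU, $K^{(L)}_{11}/r_1^2$ has prior variance $(1+5/n)^L-1$.

### 4.2 A non-perturbative transition

Let $\varkappa=\alpha_+^4+\alpha_-^4-1$, which equals $3$ for ReLU. With $\|\cdot\|$ the Frobenius norm, set

$$n_c=\varkappa\,\|\Pi Y\|^2\,\frac{\beta L}{\log^2(L^2/\beta)}.$$

Let $Z=\mathbb Ee^{-S}$ be the evidence, and let $Z_\infty=e^{-S(K_\infty)}$ be its Gaussian process value.

**Theorem 3.** *Suppose $\Pi Y\ne0$. Let $L\to\infty$ with $\log^2L\ll\beta\ll L^2$ and $n/n_c\to\kappa\in(0,\infty)$. Then $\varepsilon\to0$, the term bounds (3) hold, and*

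$$\frac1\beta\log\frac Z{Z_\infty}\longrightarrow\frac12\|\Pi Y\|^2\max(1-\kappa,0).\tag{6}$$

*(a) If $\kappa>1$, then (4) and (5) hold for all large $L$.*

*(b) If $\kappa<1$, then for every $\delta>0$ the posterior probability that $K^{(L)}_{11}\ge(L^2/\beta)^{1-\delta}$ tends to one. Hence $\langle K_{11}^{(L)}\rangle\to\infty$. Yet the approximation in (5), and every truncation of the series, tends to $r_1^2$.*

The proof is in Appendix E, and the mechanism is as follows. At large depth, $K_\infty$ has rank one up to eigenvalues of order $L^{-2}$. These lie below the noise variance $1/\beta$, so the Gaussian process treats $\Pi Y$ as noise and pays $\beta\|\Pi Y\|^2/2$ in log-likelihood.

A finite network can instead multiply its kernel by about $e^t$ and fit the targets. This costs about $nt^2/(2\varkappa L)$ in prior log-probability, and the two costs cross at $n_c$. The constant does not involve $p$, because the network need only amplify one direction besides $\mathbf r$. The nonlinearity then supplies the others.

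## 5 Related work

Finite-width corrections to the prior were developed by Yaida [2] and by Roberts, Yaida and Hanin [3]. The closest rigorous work is by Hanin [4]. He bounds prior cumulants of all orders in fully connected networks, assuming a smooth activation or invertible kernels, with constants that depend on depth. He also solves the depth recursions for low orders. For such networks, Theorem 1 can be deduced from his estimates, and our main contributions are Theorems 2 and 3. Celli [5] and Nica and Ortmann [6] prove Edgeworth expansions for the outputs at fixed depth with invertible kernels, and [5] also treats the output posterior.

Posteriors at growing depth have been studied for linear networks by Hanin and Zlokapa [7], and for shaped networks, whose nonlinearity vanishes with depth, in [8, 9]. Our activation is fixed. We use the arc-cosine formula of Cho and Saul [10] and the decay of angles found by Hayou et al. [11]. Finite-width prior norms and angles were analyzed in [12, 13].

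The idea that depth lets the posterior rescale its kernel appears for linear networks in [14]. Large-deviation feature learning at fixed depth is studied in [15], and first-order transitions in shallow networks are predicted in [16]. Our proofs adapt two classical tools for small-noise processes: the logarithmic (WKB) transform and controlled changes of measure [17, 18].

## 6 Conclusions

The expansion proposed in [1] holds to all orders for layered networks. For rectifier networks it extends to growing depth and falling temperature, down to a width of order $n_*$. At intermediate temperatures it fails while its terms are still small, so the size of the corrections is not a sufficient test of its validity.

*Limitations.* The sample size and output dimension are fixed, and observables are smooth functions of kernels. Weights shared between layers are not covered. We do not treat $\beta=\infty$ or the validity of the series at $\kappa=1$. Outside the regime of Theorem 3, the threshold is determined only up to constants.

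# Supplemental Information

## A Perturbation theory for a chain of kernels

We write $|\cdot|$ for the maximum norm and $\mathbb B_\rho$ for its open ball in a space of fixed dimension. A function is $\mathcal O_\infty(\lambda)$ if, for every $j\ge0$, its derivatives of order $j$ are bounded by $C_j\lambda$. Put

$$\Delta=S(K)-S(K_\infty),\qquad\Delta_1=-\tfrac{n_d}2\operatorname{tr}[\Phi(K-K_\infty)],$$

so that $\Delta_1$ is the linearization of $\Delta$.

### A.1 Setting

We encode the kernels by states $X_\ell$, with $X_0=0$, which evolve as follows while all variables remain in $\mathbb B_\rho$. Given the past, with $X_{\ell-1}=x$, draw $\zeta_{\ell,1},\dots,\zeta_{\ell,n_\ell}$ independently from a law $\nu_{\ell,x}$. Then set

$$\eta_{\ell,i}=h_\ell\sum_{j\le i}\zeta_{\ell,j},\qquad X_\ell=G_\ell(x,\eta_{\ell,n_\ell}).$$

The step sizes satisfy $h_\ell\ge1/n_\ell$ and $\sum_\ell n_\ell h_\ell^2\le C\xi$. In particular $h_\ell\le C\xi$.

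Let $F_{\ell,k}=G_k(\cdot,0)\circ\dots\circ G_{\ell+1}(\cdot,0)$, with $F_{\ell,\ell}$ the identity. Let $\mathcal T$ be the event that all $X_\ell$ and $\eta_{\ell,i}$ lie in $\mathbb B_{\rho'}$, for a small constant $\rho'$ chosen below. For some $b\ge1$, we assume:

- **(A1)** Each $\nu_{\ell,x}$ is centered, $\int e^{\rho|\zeta|}d\nu_{\ell,x}\le C$, and every moment is $\mathcal O_\infty(1)$ as a function of $x$.
- **(A2)** $G_\ell(0,0)=0$. The maps $G_\ell$ and $F_{\ell,k}$ are $\mathcal O_\infty(1)$ where defined.
- **(A3)** For each fixed small $\rho'$, $\mathbb P(\mathcal T^c)\le Ce^{-c/\xi}$.
- **(A4)** On $\mathcal T$, $\Delta=s(X_L)$ and $\Delta_1=s_1(X_L)$. Here $s=\mathcal O_\infty(b)$ and $s_1=\mathcal O_\infty(b^2)$ on $\mathbb B_\rho$, and they agree to first order at $0$. Moreover, $\Delta/b$ and $\Delta_1/b^2$ have bounded moments up to an order determined by $m$ and $N$.
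- **(A5)** For some fixed $\vartheta>1$, $\mathbb E[e^{-\vartheta\Delta};\mathcal T^c]\le Ce^{-c/\xi}$.

Each observable is assumed to have bounded moments of all orders and to equal, on $\mathcal T$, an $\mathcal O_\infty(1)$ function of finitely many states. Appending coordinates that store those states preserves the assumptions. We may therefore write $O=o(X_L)$ on $\mathcal T$.

**Proposition 4.** *Let $\varepsilon=b\xi$ be sufficiently small. Then (A1)–(A4) imply (3), and they imply that the approximation in (5) equals $T_0+T_1+O(\varepsilon^2)$. Together with (A5), they imply (4) and (5).*

### A.2 Proof of Proposition 4

Primes on $\mathbb E$, $\operatorname{cov}$ and $\mathbb K$ denote conditioning on $\mathcal T$.

**Step 1: a backward recursion, one neuron at a time.** Let $D_\ell$ be the open set of $(x,\eta)\in\mathbb B_\rho^2$ such that $G_\ell(x,\eta)$ and all its images under the $F_{\ell,k}$ lie in $\mathbb B_\rho$. By (A2) and induction on $k$, we can fix $\rho'$ so that $\mathbb B_{3\rho'}^2\subset D_\ell$ for all $\ell$.

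For a function $u$ on $D_\ell$, define $Q_{\ell,j}$ by the formal expansion

$$\log\int e^{u(x,\eta+h\zeta)-u(x,\eta)}\nu_{\ell,x}(d\zeta)=\sum_{j\ge2}h^jQ_{\ell,j}[u](x,\eta).$$

The linear term vanishes because $\nu_{\ell,x}$ is centered. Each $Q_{\ell,j}[u]$ is a polynomial of degree at most $j$ in the derivatives of $u$, with no constant term and with $\mathcal O_\infty(1)$ coefficients.

Fix $M\ge1$ and put $H_\ell=\sum_{j=2}^{M+1}h_\ell^jQ_{\ell,j}$. If $u,u'=\mathcal O_\infty(b)$ and $u-u'=\mathcal O_\infty(\delta)$, then

$$H_\ell[u]-H_\ell[u']=\mathcal O_\infty(h_\ell^2b\delta).\tag{A.1}$$

Given $g=\mathcal O_\infty(b)$, define functions on $D_\ell$, for $0\le i\le n_\ell$, by $u^{(0)}_{\ell,i}=g\circ F_{\ell,L}\circ G_\ell$ and

$$u^{(r+1)}_{\ell,i}=u^{(0)}_{\ell,i}+\sum_{j>i}H_\ell[u^{(r)}_{\ell,j}]+\sum_{k>\ell}\sum_{j=1}^{n_k}H_k[u^{(r)}_{k,j}]\big(F_{\ell,k-1}\circ G_\ell,\,0\big).$$

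By (A2), (A.1) and induction, $u^{(r)}=\mathcal O_\infty(b)$ and $u^{(r+1)}-u^{(r)}=\mathcal O_\infty(b\varepsilon^{r+1})$. Hence $u=u^{(M)}$ satisfies

$$u_{\ell,i-1}=u_{\ell,i}+H_\ell[u_{\ell,i}]+O(h_\ell^2b^2\varepsilon^M).\tag{A.2}$$

It also satisfies $u_{\ell,n_\ell}=u_{\ell+1,0}(G_\ell,0)$ and $u_{L,n_L}=g\circ G_L$ exactly. Write $\Lambda(g)=u_{1,0}(0,0)$.

**Step 2: the generating function.** Take $(x,\eta)\in\mathbb B_{\rho'}^2$ and $|h_\ell\zeta|<2\rho'$. On $[0,h_\ell]$, the $j$-th derivative of $h\mapsto e^{u(x,\eta+h\zeta)-u(x,\eta)}$ is at most $C(b|\zeta|)^je^{Cbh_\ell|\zeta|}$. Since $bh_\ell\le C\varepsilon$ is small, Taylor's theorem and (A1) give

$$\int_{|h_\ell\zeta|<2\rho'}e^{u(x,\eta+h_\ell\zeta)-u(x,\eta)}\,d\nu_{\ell,x}=\exp\big\{H_\ell[u]+O((bh_\ell)^{M+2})\big\}.\tag{A.3}$$

Here removing the cutoff from the Taylor polynomial costs only $O(e^{-c/h_\ell})$.

Consider the process $\exp u_{\ell,i}(X_{\ell-1},\eta_{\ell,i})$. Set it to zero if a step has $|h_\ell\zeta|\ge2\rho'$, and freeze it once its argument leaves $\mathbb B_{\rho'}^2$. By (A.2) and (A.3), each step multiplies its conditional mean by $\exp O(h_\ell^2b^2\varepsilon^M)$. These errors sum to $O(b\varepsilon^{M+1})$.

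The final value is $e^{g(X_L)}$ on $\mathcal T$ and at most $e^{Cb}$ elsewhere. As $b=\varepsilon/\xi$, the complement of $\mathcal T$ is negligible by (A3). Therefore

$$\log\mathbb E'e^{g(X_L)}=\Lambda(g)+O(b\varepsilon^{M+1}).\tag{A.4}$$

For complex $g=\mathcal O_\infty(1)$ the process is bounded, and summing the errors gives $\mathbb E'e^g=e^{\Lambda(g)}+O(\xi^{M+1})$.

**Step 3: prior cumulants.** The functional $\Lambda$ is a polynomial in $g$. Write $\Lambda(g)=\sum_k\Lambda_k(g,\dots,g)/k!$ with symmetric multilinear forms $\Lambda_k$.

On $\mathcal O_\infty(1)$ arguments, the degree-$k$ part of each $u^{(r)}$ is $\mathcal O_\infty(\xi^{k-1})$. This follows by induction on $r$. A monomial of degree $e$ in $H_\ell$ carries a coefficient at most $Ch_\ell^2\xi^{\max(e-2,0)}$. Its arguments contribute $\xi^{k-e}$, and summing $h_\ell^2$ over neurons contributes $\xi$.

Apply Step 2 to $g=\sum_i\lambda_ig_i$ with complex $|\lambda_i|\le1$, and use Cauchy's estimates. For $g_i=\mathcal O_\infty(1)$ and $M\ge k$, we obtain

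$$\mathbb K'(g_1,\dots,g_k)=\Lambda_k(g_1,\dots,g_k)+O(\xi^{M+1})=O(\xi^{k-1}).\tag{A.5}$$

The same induction gives $\mathbb E'g=g(0)+O(\xi)$.

Suppose that $g=\mathcal O_\infty(1)$ and its gradient both vanish at $0$. Then $g$ is a finite sum of products $g_1g_2$ of $\mathcal O_\infty(1)$ functions vanishing at $0$. Since

$$\operatorname{cov}'(o,g_1g_2)=\mathbb K'(o,g_1,g_2)+\mathbb E'g_1\operatorname{cov}'(o,g_2)+\mathbb E'g_2\operatorname{cov}'(o,g_1),$$

we have $\operatorname{cov}'(o,g)=O(\xi^2)$. In particular, $\operatorname{cov}'(o,s-s_1)=O(\varepsilon^2)$.

**Step 4: the posterior mean.** Take $M=2N$ and $P(\lambda)=\Lambda(\lambda o-s)$. By Step 3, $|P''|\le C\xi$ for $|\lambda|\le b$, and

$$P'(0)=\sum_{k<N}\frac{(-1)^k}{k!}\mathbb K'(o,s,\dots,s)+O(\varepsilon^N).$$

By (A.4), the convex function $\lambda\mapsto\log\mathbb E'e^{\lambda o-s}$ is within $Cb\varepsilon^{2N+1}$ of $P$ on this interval. Its derivative at zero lies between its difference quotients at $\lambda=\pm b\varepsilon^N$. Hence

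$$\mathbb E'[oe^{-s}]\big/\mathbb E'[e^{-s}]=P'(0)+O(\varepsilon^{N+1}).$$

**Step 5: removing the conditioning.** By (A3), (A4) and Cauchy–Schwarz, conditioning changes the relevant mixed moments of the observables, $\Delta/b$ and $\Delta_1/b^2$ by $O(e^{-c/\xi})$. With Step 3, this proves (3) and the claim about $T_0+T_1$.

Under (A5), Hölder's inequality gives $\mathbb E[(1+|O|)e^{-\Delta};\mathcal T^c]\le Ce^{-c/\xi}$, whereas $\mathbb E[e^{-\Delta};\mathcal T]\ge\frac12e^{-Cb}$. Step 4 therefore gives (4) for $m=1$, and (5) follows.

For general $m$, apply the case $m=1$ to products of the $O_i$, to order $N+m-1$, and substitute into the moment–cumulant formula. For formal power series in $\lambda$ under the tilt $e^{-\lambda S}$, that formula yields exactly $\sum_kT_k\lambda^k$. The $k$-th coefficient of each moment series is $O(\varepsilon^k)$, so the total error is $O(\varepsilon^{N+m-1})$. By (3), the terms with $k\ge N$ can be absorbed in this error. ∎

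## B Proof of Theorem 1

Let $V_k$ be the space of symmetric matrices whose range lies in that of $K_\infty^{(k)}$. Take $X_\ell=(K^{(k)}-K_\infty^{(k)})_{k\le\ell}$, padded with zeros, as a point of $\bigoplus_kV_k$. We first check that it stays in this space.

For small $\rho$ and $X_{\ell-1}=x\in\mathbb B_\rho$, each earlier kernel lies between half and twice its limit in the semidefinite order. The same is then true of $\mathcal A_\ell$. So $\mathbf g$ has a nondegenerate Gaussian density, smooth in $x$, on a subspace that does not depend on $x$.

If $K_\infty^{(\ell)}\mathbf y=0$, then $\mathbf y\cdot\phi_\ell(\mathbf g)=0$ almost everywhere on that subspace. Thus $\phi_\ell(\mathbf g)\phi_\ell(\mathbf g)^\top\in V_\ell$ almost surely.

Let $\zeta$ be this matrix minus its conditional mean, and let $h_\ell=1/n_\ell$. Linear growth gives exponential moments, and differentiating the Gaussian density gives the rest of (A1).

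The map $G_\ell$ fills slot $\ell$ with the conditional mean minus $K^{(\ell)}_\infty$, plus $\eta$. It is smooth for the same reason, so (A2) holds at fixed depth. Bernstein's maximal inequality and the continuity of these finitely many maps give (A3).

All kernels have bounded moments, by induction on the layer. Finally, $|\Delta|+|\Delta_1|\le C(1+\operatorname{tr}K)$ and $-\Delta\le C$. So (A4) and (A5) hold with $b=1$, and Proposition 4 applies. ∎

## C Prior estimates for rectifier networks

Throughout, $\xi\le1$. The kernel $K^{(\ell)}_{\mu\mu}/r_\mu^2$ is a product of $\ell$ independent factors, each with $j$-th moment at most $1+C_j/n$. Hence observables have bounded moments.

### C.1 Norms and angles

Let $\gamma=(\alpha_+-\alpha_-)^2/2\in(0,1]$. By the arc-cosine formula [10], the infinite-width angles obey $\bar q^{(\ell)}=f(\bar q^{(\ell-1)})$, where

$$f(q)=q-\frac\gamma\pi(\sin\theta-\theta\cos\theta),\qquad q=1-\cos\theta.$$

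We have $f'=1-\gamma\theta/\pi$. So $f$ is increasing and strictly concave on $[0,2]$, with $q/2\le f(q)<q$ for $q>0$. The ratio $f(q)/q$ is smooth in $\sqrt q$ on $[0,\sqrt2)$, and $f(q)=q-c_0q^{3/2}+O(q^2)$ with $c_0>0$. Consequently,

$$f(q)^{-1/2}\ge q^{-1/2}+c\quad(0<q\le2),\qquad\ell^2\bar q^{(\ell)}_{\mu\nu}\to c_1:=4/c_0^2\quad(\mu\neq\nu).\tag{C.1}$$

Each $K_\infty^{(\ell)}$ with $\ell\ge1$ is positive definite. Indeed, rectifier features of pairwise non-parallel vectors have kinks on distinct hyperplanes, so they are linearly independent.

Our state is $X_\ell=(z_\ell,\sqrt L\,a_\ell,w_\ell)$, where

$$z_\ell=\log\frac{K^{(\ell)}_{11}}{r_1^2},\qquad a_\ell^\mu=\log\frac{K^{(\ell)}_{\mu\mu}}{r_\mu^2}-z_\ell,\qquad w_\ell^{\mu\nu}=\log\frac{q^{(\ell)}_{\mu\nu}}{\bar q^{(\ell)}_{\mu\nu}}.$$

Given $q=q^{(\ell-1)}$, the normalized preactivations of a neuron are $\mathbf g\sim\mathcal N(0,\mathbf 1\mathbf 1^\top-q)$. Write $\phi_\mu=\phi(g_\mu)$, and let $\zeta$ have components

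$$\zeta^\mu=\phi_\mu^2-1,\qquad\zeta^{\mu\nu}=\frac{(\phi_\mu-\phi_\nu)^2}{2f(q_{\mu\nu})}-1,\qquad\zeta_*^{\mu\nu}=\frac{\phi_\mu^2-\phi_\nu^2}{\sqrt{f(q_{\mu\nu})}}.$$

These are centered. Since $\phi$ is Lipschitz and $f(q)\ge q/2$, they are subexponential uniformly in $q$.

Let bars denote averages over the layer, and put $R_\mu=1+\bar\zeta^\mu$. Homogeneity of $\phi$ gives the exact recursions

$$z_\ell=z_{\ell-1}+\log R_1,\qquad a^\mu_\ell=a^\mu_{\ell-1}+\log\Big(1+\sqrt{f(q_{\mu1})}\,\bar\zeta_*^{\mu1}/R_1\Big),$$

$$q^{(\ell)}_{\mu\nu}=f(q_{\mu\nu})\,e^{J_\ell^{\mu\nu}},\qquad e^{J_\ell^{\mu\nu}}=\frac{1+\bar\zeta^{\mu\nu}-\frac12(\bar\zeta_*^{\mu\nu})^2/(\sqrt{R_\mu}+\sqrt{R_\nu})^2}{\sqrt{R_\mu R_\nu}}.\tag{C.2}$$

Take $h_\ell=(1+\sqrt L/\ell)/n$. Then $\sum_\ell nh_\ell^2\le C\xi$.

### C.2 Verification of (A1) and (A2)

The first layer has a fixed law. For later layers, consider the Gaussian vector

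$$\big(g_1,\ \ell(g_2-g_1),\dots,\ell(g_p-g_1)\big).\tag{C.3}$$

Its covariance has entries $1$, $-\ell q_{1\mu}$ and $\ell^2(q_{1\mu}+q_{1\nu}-q_{\mu\nu})$. At $w=0$ this matrix is positive definite for each $\ell\ge2$, and it tends to $\operatorname{diag}(1,c_1(I+\mathbf 1\mathbf 1^\top))$. For $|w|<\rho$ with $\rho$ small, it is therefore $\mathcal O_\infty(1)$ and uniformly positive definite.

The quantities $\phi_\mu$ and $\ell(\phi_\mu-\phi_\nu)$ are functions of (C.3) that do not involve $w$ and have uniformly linear growth. Also $(\ell^2f(q))^{-1/2}=\mathcal O_\infty(1)$. Differentiating the Gaussian density proves (A1).

Equation (C.2), with $\bar\zeta=\eta/(nh_\ell)$, defines $G_\ell$. It is $\mathcal O_\infty(1)$ because $\sqrt{f(q)}=\mathcal O_\infty(1/\ell)$ and $\sqrt L/\ell\le nh_\ell$.

The maps $F_{\ell,k}$ fix $z$ and $a$, and act on each $\log q$ by iterating $\chi(y)=\log f(e^y)$. Concavity gives $0\le\chi'\le1$. For $q=e^y$ bounded away from $2$, we have $1-\chi'\ge c\sqrt q$ and $\chi^{(j)}=O(\sqrt q)$ for $j\ge2$. So $|\chi^{(j)}|\le C_j(1-\chi')$.

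By the chain rule and induction on $j$, the $j$-th derivatives $d_k$ of successive iterates satisfy $|d_{k+1}|\le\chi'|d_k|+C(1-\chi')$. They are therefore bounded, which proves (A2).

### C.3 Tail bounds

**Lemma 5.** *Let $k=\lceil L/t^3\rceil$. There is an event $\mathcal M$ such that, for all $s>0$,*

$$\mathbb P(\mathcal M^c)\le Ce^{-ct^3/\xi},\qquad\mathbb P\big(\mathcal M,\ \max_\ell|X_\ell|>s\big)\le Ce^{-cs^2/\xi}.$$

*On $\mathcal M$ we have $\max_\ell|\bar\zeta_\ell|<\rho$, $\sum_\ell|\bar\zeta_\ell|^2\le C$, $|a_L|\le L^{-1/4}$, and*

$$q^{(\ell)}_{\mu\nu}\le\frac C{\min(\ell,k)^2},\qquad w_L^{\mu\nu}\le\min\Big(0,\sum_\ell J_\ell^{\mu\nu}\Big)+C+6\log t.\tag{C.4}$$

*Proof.* By Bernstein's inequality, $|\bar\zeta_\ell|\ge s$ has conditional probability at most $Ce^{-cns^2}$ for $s\le\rho$. So $\max_\ell|\bar\zeta_\ell|<\rho$ except with probability $Ce^{-cn}$. We set all increments to zero from the first violation onward.

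Each $n|\bar\zeta_\ell|^2$ then has a bounded conditional exponential moment. Since $n\ge L$, it follows that $\sum_\ell|\bar\zeta_\ell|^2\le C$ except with probability $e^{-n}$. Note that $n\ge ct^3/\xi$.

Let $\psi_\ell$ be determined by the earlier layers, with $\psi_\ell(0)=0$ and first two derivatives bounded by a constant $\lambda_\ell$. The truncated increment $\psi_\ell(\bar\zeta_\ell)$ has conditional mean $O(\lambda_\ell/n)$ and is conditionally subgaussian with variance proxy $C\lambda_\ell^2/n$. For any interval $I$ of layers, the maximal Azuma inequality gives

$$\mathbb P\Big(\max_j\Big|\sum_{\ell\in I,\ \ell\le j}\psi_\ell(\bar\zeta_\ell)\Big|>s\Big)\le C\exp\Big(-\frac{cns^2}{\sum_{\ell\in I}\lambda_\ell^2}\Big).\tag{C.5}$$

The means are absorbed here because $\sum\lambda_\ell/n\le(\sum\lambda_\ell^2/n)^{1/2}$.

This bounds $\max_\ell|z_\ell|$. By the mean value theorem, $w_\ell=\theta_\ell w_{\ell-1}+J_\ell$ with $\theta_\ell\in[0,1]$. Summation by parts gives $|w_\ell|\le2\max_j|\sum_{i\le j}J_i|$, so (C.5) also bounds $\max_\ell|w_\ell|$.

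Next, divide the layers into blocks of length $k$. By (C.5), the partial sums of $J$ within every block lie in $[-1,1]$, except with probability $Ce^{-ct^3/\xi}$. From (C.1) and (C.2),

$$(q^{(\ell)})^{-1/2}\ge c\sum_{j=1}^\ell\exp\Big(-\frac12\sum_{i=j}^\ell J_i\Big).$$

Keeping the last $\min(\ell,k)$ terms gives the first bound in (C.4). Keeping the first $k$ terms gives $q^{(L)}\le Ck^{-2}\exp\sum_iJ_i$. Together these give the second bound.

Finally, apply (C.5) to the increments of $a$, stopped when the first bound in (C.4) fails. We may take $\lambda_\ell=C/\min(\ell,k)$, and then $\sum\lambda_\ell^2\le C(1+t^6/L)\le C$. This bounds $\sqrt L\max_\ell|a_\ell|$ as required. Taking $s=L^{1/4}$ shows that $|a_L|\le L^{-1/4}$ can be included in $\mathcal M$. ∎

Bernstein's maximal inequality also gives $\mathbb P(\max_i|\eta_{\ell,i}|\ge\rho')\le Ce^{-c/(nh_\ell^2)}$ up to the same stopping time. Since $\sum_\ell nh_\ell^2\le C\xi$, these probabilities sum to at most $Ce^{-c/\xi}$. With Lemma 5, this proves (A3).

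## D Likelihood estimates and proof of Theorem 2

We drop the index $L$ from $z,a,w,q$ and write $w_*=\max_{\mu\ne\nu}w^{\mu\nu}$. Put $v_\mu=r_\mu e^{a^\mu/2}$ and $A=\operatorname{diag}(\mathbf v)$. Then

$$K=e^z\mathbf v\mathbf v^\top-E,\qquad E=e^zAqA.$$

Let $\mathcal R=(K+\beta^{-1}I)^{-1}$.

### D.1 Local estimates

First use the unscaled variables $(z,a,w)\in\mathbb B_\rho$, in which $E=\mathcal O_\infty(L^{-2})$. We claim that

$$\mathcal R=\mathcal O_\infty(B),\qquad\log\det(K+\beta^{-1}I)-\log\det\Gamma=\mathcal O_\infty(1).\tag{D.1}$$

This is immediate for $\beta\le1$. For $\beta\ge1$, let $U$ apply $A^{-1}$ and then subtract the first coordinate from the others. Let $D=\operatorname{diag}(1,\sqrt B,\dots,\sqrt B)$ and $D'=\operatorname{diag}(1,\sqrt B/L,\dots,\sqrt B/L)$. Then

$$DU(K+\beta^{-1}I)U^\top D=e^zD'\widehat\Sigma D'+\beta^{-1}DUU^\top D,$$

where $\widehat\Sigma$ is the covariance of (C.3) at scale $L$ and angles $q^{(L)}$. The right side is $\mathcal O_\infty(1)$. It is uniformly positive definite because $B$ equals $\beta$ or $L^2$. This proves (D.1).

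Next,

$$\mathcal R\mathbf v=\frac{\mathbf v+\mathcal RE\mathbf v}{e^z\|\mathbf v\|^2+\beta^{-1}}=\mathcal O_\infty(1).$$

It follows that

$$\partial_z\mathcal R=-e^z(\mathcal R\mathbf v)(\mathcal R\mathbf v)^\top+\mathcal RE\mathcal R,\qquad\partial_w\mathcal R=\mathcal R(\partial_wE)\mathcal R$$

are $\mathcal O_\infty(1+B^2/L^2)$. Any derivative of $\mathcal R$ involving the scaled variable $\sqrt La$ is $O(B/\sqrt L)$. Thus $s=\mathcal O_\infty(b)$ in the variables $X_L$.

For the linearization, use

$$\operatorname{tr}(\Phi K)=e^z\mathbf v^\top\Phi\mathbf v-\operatorname{tr}(\Phi E),\qquad\Gamma^{-1}\mathbf v=\Gamma^{-1}\mathbf r+\Gamma^{-1}(\mathbf v-\mathbf r).\tag{D.2}$$

In the scaled variables, $\Gamma^{-1}\mathbf v=\mathcal O_\infty(1+B/\sqrt L)$. Also $\|\Phi\|\le CB^2$. Hence $s_1=\mathcal O_\infty(b^2)$.

### D.2 Global estimates

For every $K\succeq0$, equation (1) gives

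$$|\Delta|\le C(1+\beta)(1+\operatorname{tr}K),\qquad|\Delta_1|\le CB^2(1+\operatorname{tr}K),$$

$$-\Delta\le\tfrac12\operatorname{tr}(Y^\top\Gamma^{-1}Y)+C\log(1+\beta)\le C\big(B+\log(1+\beta)\big).\tag{D.3}$$

Now suppose $1\le\beta\le L^2$, so that $B=\beta$, and work on $\mathcal M$. There $\|E\|\le Ce^{z+w_*}/L^2$. Along the segment from $K$ to $e^z\mathbf v\mathbf v^\top$, all resolvents have operator norm at most $\beta$. So replacing $K$ by $e^z\mathbf v\mathbf v^\top$ changes $S$ by at most $C\beta^2\|E\|$.

Let $\Pi_{\mathbf v}$ project onto $\mathbf v^\perp$, and put $\lambda=e^z\|\mathbf v\|^2+\beta^{-1}$. Then

$$S(e^z\mathbf v\mathbf v^\top)=\frac\beta2\|\Pi_{\mathbf v}Y\|^2+\frac{\|(I-\Pi_{\mathbf v})Y\|^2}{2\lambda}+\frac{n_d}2\big[\log\lambda-(p-1)\log\beta\big].$$

Apply the same comparison to $K_\infty$, and use $\|\Pi_{\mathbf v}-\Pi\|\le C|a|$. We obtain

$$\operatorname{tr}(Y^\top\Gamma^{-1}Y)=\beta\|\Pi Y\|^2+O(b),\tag{D.4}$$

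$$-C\mathcal E\le\Delta\le C(\mathcal E+e^{-z}),\qquad\mathcal E=b+|z|+B|a|+B^2e^{z+w_*}/L^2.\tag{D.5}$$

By (D.2), we also have $|\Delta_1|\le Cb^2\big(1+e^z(1+L|a|^2+e^{w_*})\big)$.

By Lemma 5, the variables $e^{|z|}$, $e^{w_*}$ and $\sqrt L|a|$ have bounded moments on $\mathcal M$. On $\mathcal M^c$, use (D.3), the inequality $B\le e^tb$, and $\mathbb P(\mathcal M^c)\le Ce^{-ct^3}$. This proves (A4) **whenever $1\le\beta\le L^2$ and $\xi\le1$**.

For fixed $\delta\in(0,1)$, define

$$\mathcal G_\delta=\mathcal M\cap\{z+w_*\le(1-\delta)t\}.$$

Since $B/L^2=e^{1-t}$ and $L^{-1/4}+e^{-\delta t}\le C_\delta/t^3$, (D.5) gives

$$-\Delta\le C_\delta(1+|z|+B/t^3)\qquad\text{on }\mathcal G_\delta.\tag{D.6}$$

### D.3 Proof of Theorem 2(a)

Taking $C_0$ large makes $\varepsilon$ small. It remains to complete (A4) and to check (A5), which we do with $\vartheta=2$.

If $\beta\le1$, both follow from (D.3) and (A3). If $\beta\ge L^2$, then $b\asymp B=L^2$, and the hypotheses give $B+\log(1+\beta)\le C/(C_0\xi)$. For large $C_0$, both again follow by using the local estimates on $\mathcal T$, and (D.3) with (A3) on $\mathcal T^c$.

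If $1\le\beta\le L^2$, then $B\le t^2/(C_0\xi)$. By (D.6), Cauchy–Schwarz and (A3),

$$\mathbb E[e^{-2\Delta};\mathcal G_{1/2}\cap\mathcal T^c]\le Ce^{CB/t^3-c/\xi}.$$

Lemma 5 gives $\mathbb P(\mathcal G_{1/2}^c)\le Ce^{-ct^2/\xi}$, so by (D.3),

$$\mathbb E[e^{-2\Delta};\mathcal G_{1/2}^c]\le Ce^{CB-ct^2/\xi}.$$

For large $C_0$, both bounds are at most $Ce^{-c/(2\xi)}$. Proposition 4 applies. ∎

### D.4 Proof of Theorem 2(b)

We use the standard entropy inequality: for any law $\mathbb Q$ and event $\mathcal A$,

$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\tag{D.7}$$

The prior bound follows from Lemma 5. For small $c$, the hypotheses imply $t^2/\xi\le2cB$, so $B$ and $L$ are large.

Put $S^\circ=\frac{n_d}2\log\det\Gamma$, and take $\rho_0$ small. On $\mathcal N$, Section D.1 gives

$$K\succeq c'L^{-2}I,\qquad K+\beta^{-1}I\preceq e^z\mathbf v\mathbf v^\top+(C/B)I,\qquad\|\Pi_{\mathbf v}Y\|\ge\tfrac12\|\Pi Y\|.$$

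With (D.1), this yields $S\ge S^\circ+c_2B-C$ on $\mathcal N$, for a constant $c_2>0$.

Let $\mathcal A$ be the event that $e^{-u}K$ satisfies the conditions defining $\mathcal N$. On $\mathcal A$,

$$S\le S^\circ+CL^2e^{-u}+C(1+u).$$

Choose $u=t+u_0$, with a constant $u_0$ so large that $CL^2e^{-u}\le c_2B/2$. Since $L$ is large, $u\le L$.

Realize each neuron's preactivations as $(K^{(\ell-1)})^{1/2}$ times a standard Gaussian in $\mathbb R^p$. Let $\mathbb Q$ multiply the variance of all these Gaussians by $e^{u/L}$. By homogeneity this multiplies $K$ by $e^u$, so $\mathbb Q(\mathcal A)=\mathbb P(\mathcal N)\ge1/2$. Also,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12Lnp\,(e^{u/L}-1-u/L)\le Cu^2/\xi.$$

By (D.7), the posterior probability of $\mathcal N$ is at most $\exp(-c_2B/2+Ct^2/\xi)$. This is at most $e^{-cB}$ for small $c$. ∎

## E Proof of Theorem 3

In this regime $t\to\infty$, $\xi\asymp t^2/\beta\to0$, and $\varepsilon\asymp\xi+t^2/\sqrt L+t^2e^{-t}\to0$. Assumptions (A1)–(A4) were verified above, so (3) holds. Write

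$$W=\tfrac12\beta\|\Pi Y\|^2,\qquad\text{so that}\qquad\frac{t^2}{2\varkappa\xi}=(\kappa+o(1))W.$$

For a standard Gaussian $g$, let $\omega=\phi'(g)^2$. Then $\mathbb E\omega=1$ and $m_4:=\mathbb E\omega^2=(\varkappa+1)/2$. The variable $\omega$ depends only on the sign of $g$.

### E.1 Upper bound on the probability of amplification

**Lemma 6.** *For fixed $\delta\in(0,1)$, $\mathbb P(\mathcal G_\delta^c)\le\exp\{-((1-\delta)^2-o(1))\,t^2/(2\varkappa\xi)\}$.*

*Proof.* The event $\mathcal M^c$ is negligible on this scale. On $\mathcal M\setminus\mathcal G_\delta$, use (C.4) and $\min(0,x)\le x/2$. For some pair $\mu,\nu$,

$$z+\tfrac12\sum_\ell J_\ell^{\mu\nu}\ge(1-\delta)t-O(\log t).$$

By (C.2) and $\sum_\ell|\bar\zeta_\ell|^2\le C$, the left side equals $\sum_\ell\bar\zeta_\ell^{\rm lin}+O(1)$, where

$$\zeta^{\rm lin}=\zeta^1+\tfrac12\zeta^{\mu\nu}-\tfrac14(\zeta^\mu+\zeta^\nu).$$

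As all angles tend to zero, $\zeta^{\rm lin}$ converges in law to $\frac12\omega(g^2+g'^2)-1$, where $g'$ is an independent standard Gaussian. Its variance therefore tends to $2m_4-1=\varkappa$.

Stop the sum after the first layer with $|\bar\zeta_\ell|\ge\rho$ or at which the angle bound in (C.4) fails. The conditional variances of $\zeta^{\rm lin}$ then sum over layers to at most $(\varkappa+o(1))L$. For $\lambda=O(t/\xi)$ we have $\lambda/n\to0$, so the stopped sum satisfies

$$\mathbb E\exp\Big(\lambda\sum_\ell\bar\zeta_\ell^{\rm lin}\Big)\le\exp\big\{(\varkappa+o(1))\lambda^2\xi/2\big\}.$$

Take $\lambda=(1-\delta)t/(\varkappa\xi)$, apply Markov's inequality, and sum over pairs. ∎

### E.2 A matching lower bound

**Lemma 7.** *For every $\delta>0$ there are $c,C>0$ such that, for large $L$,*

$$\mathbb P\big(ct^2\beta^{-1}I\preceq K\preceq Ce^tI\big)\ge\exp\{-(1+\delta)\,t^2/(2\varkappa\xi)\}.$$

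*Proof.* **The rescaled chain.** Now let $k=\lceil L/t\rceil$ and $\hat q=k^2q$. Encode the angles by the matrix $\Sigma_{\mu\nu}=\hat q_{1\mu}+\hat q_{1\nu}-\hat q_{\mu\nu}$, indexed by $\mu,\nu\ge2$. While $\Sigma$ stays in a compact set of positive definite matrices and $|\bar\zeta_\ell|<\rho$, (C.2) gives

$$(z,\Sigma)_\ell=(z,\Sigma)_{\ell-1}+k^{-1}\big(0,\mathcal D(\Sigma_{\ell-1})\big)+\bar\Xi_\ell+O(k^{-2}+|\bar\zeta_\ell|^2).\tag{E.1}$$

Here $\Xi$ is linear in $\zeta$, with bounded coefficients, and

$$\mathcal D(\Sigma)_{\mu\nu}=c_0\big(\hat q_{\mu\nu}^{3/2}-\hat q_{1\mu}^{3/2}-\hat q_{1\nu}^{3/2}\big).$$

The vector (C.3), taken at scale $k$, has covariance $\operatorname{diag}(1,\Sigma)+O(1/k)$. With probability $1-o(1)$, all $g_\mu$ have the same sign. Hence the covariance of $\Xi$ converges, uniformly on the compact set, to the covariance $\mathcal C_\Sigma$ of

$$\big(\omega g^2-1,\ \ \omega\,\Sigma^{1/2}(\mathbf e\mathbf e^\top-g^2I)\Sigma^{1/2}\big),$$

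where $\mathbf e$ is an independent standard Gaussian in $\mathbb R^{p-1}$.

**The cost of holding a shape.** Define

$$\mathcal I(\Sigma)=\tfrac12\langle\mathbf d,\mathcal C_\Sigma^{-1}\mathbf d\rangle,\qquad\mathbf d=(1,-\mathcal D(\Sigma)).$$

We claim that $\inf_{\Sigma\succ0}\mathcal I(\Sigma)\le1/(2\varkappa)$.

Apply the invertible linear map $(x,V)\mapsto\operatorname{diag}(x,\ \Sigma^{-1/2}V\Sigma^{-1/2}+xI)$. The noise becomes $\operatorname{diag}(\omega g^2,\omega\mathbf e\mathbf e^\top)-I$. On symmetric matrices with this block structure, its covariance operator is

$$\mathcal C(V)=2m_4V+(m_4-1)\operatorname{tr}(V)\,I,$$

which is invertible and does not depend on $\Sigma$. The vector $\mathbf d$ becomes $\operatorname{diag}(1,\ I-\Sigma^{-1/2}\mathcal D(\Sigma)\Sigma^{-1/2})$.

Let $x_\mu=\mu-1$ and $\mathbf x=(x_2,\dots,x_p)$, and let $P$ project onto $\mathbf x^\perp$. The matrix $\mathsf M=P\mathcal D(\mathbf x\mathbf x^\top)P$ is positive definite on $\mathbf x^\perp$. To see this, take a nonzero $\mathbf y\perp\mathbf x$ and set $y_1=-\sum_{\mu\ge2}y_\mu$. Then $\mathbf y^\top\mathsf M\mathbf y$ is a positive multiple of

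$$\sum_{\mu,\nu=1}^py_\mu y_\nu|x_\mu-x_\nu|^3=12\int\Big(\sum_\mu y_\mu(u-x_\mu)_+\Big)^2du>0.$$

This is the classical cubic spline identity. It follows by integrating by parts twice, since the sum inside the square has compact support.

For small $s>0$, take $\Sigma=(sm_4/\varkappa)^2(\mathbf x\mathbf x^\top+s\mathsf M)$. The map $\mathcal D$ is locally Lipschitz and homogeneous of degree $3/2$, so

$$\Sigma^{-1/2}\mathcal D(\Sigma)\Sigma^{-1/2}=(m_4/\varkappa)P+O(\sqrt s).$$

Let $P_2=\operatorname{diag}(1,I-P)$, a projection of rank two. As $s\to0$, the transformed $\mathbf d$ tends to

$$I-(m_4/\varkappa)(I-P_2)=\mathcal C\big(P_2/(2\varkappa)\big).$$

Thus $\mathcal I\to\operatorname{tr}(P_2)/(4\varkappa)=1/(2\varkappa)$, proving the claim. Fix $\Sigma^*\succ0$ with $\mathcal I(\Sigma^*)<(1+\delta/2)/(2\varkappa)$.

**The change of measure.** The noise $\Xi$ has uniformly bounded exponential moments and uniformly invertible covariance. By the inverse function theorem, for any $\mathbf u=O(1/k)$ an exponential tilt of one neuron's law gives $\Xi$ the mean $\mathbf u$. Its relative entropy is $(\frac12+o(1))\langle\mathbf u,\mathcal C_\Sigma^{-1}\mathbf u\rangle$. When all neurons of a layer are tilted in this way, $|\bar\zeta|^2$ has mean $O(k^{-2}+n^{-1})$.

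Define $\mathbb Q$ in three stages.

1. Leave the first $k$ layers unchanged. By Lemma 5 and (C.1), $(z,\Sigma)_k\to(0,\Sigma^\circ)$ in probability, where $\Sigma^\circ=c_1(I+\mathbf 1\mathbf 1^\top)$.
2. For $k<\ell\le2k$, choose $\mathbf u$ so that $k^{-1}(0,\mathcal D(\Sigma_{\ell-1}))+\mathbf u=k^{-1}(0,\Sigma^*-\Sigma^\circ)$.
3. For $\ell>2k$, choose $\mathbf u$ so that the same sum equals $k^{-1}(1,0)$.

This prescribes a piecewise linear path whose $\Sigma$ component stays positive definite. Stop tilting if $|\bar\zeta_\ell|\ge\rho$, or if $(z,\Sigma)$ deviates from the path by more than a small fixed tolerance.

By (E.1), the deviation accumulated after layer $k$ is a martingale of total variance $O(\xi)$, plus errors of total mean size $O(L/k^2+\xi)=o(1)$. The probability that some $|\bar\zeta_\ell|\ge\rho$ obeys the same bound. So with $\mathbb Q$-probability $1-o(1)$ we never stop. By (C.2), the change in $a$ after layer $k$ has mean size $O\big(t(k^{-1}+n^{-1/2})\big)=o(1)$.

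Hence, with $\mathbb Q$-probability $1-o(1)$, we have $z_L=t+O(1)$, $|a_L|\le1$, and $\Sigma_L$ close to $\Sigma^*$. The eigenvalues of $K$ then lie between $ce^tk^{-2}\asymp t^2/\beta$ and $Ce^t$.

The second stage costs $O(n/k)=O(t/\xi)$ in relative entropy. For a small enough tolerance and large $L$, the third costs at most

$$\frac{nL}{k^2}\cdot\frac{1+2\delta/3}{2\varkappa}\le(1+2\delta/3)\frac{t^2}{2\varkappa\xi}.$$

Inequality (D.7) completes the proof. ∎

### E.3 Conclusion

By (D.3) and (D.4), $-\Delta\le W+o(\beta)$ everywhere. On the event of Lemma 7, $S\le C\beta/t^2+Ct=o(\beta)$. Since $S(K_\infty)=W+o(\beta)$, we have $-\Delta\ge W-o(\beta)$ on that event.

By (D.6) and Lemma 5, $\mathbb E[e^{-\Delta};\mathcal G_\delta]\le e^{o(\beta)}$. Also $\mathbb E[e^{-\Delta};\mathcal T]\ge\frac12e^{-Cb}=e^{-o(\beta)}$. Combining these bounds with Lemmas 6 and 7, and letting $\delta\to0$, proves (6).

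Suppose $\kappa>1$. Choose $\delta>0$ and $\vartheta>1$ with $\vartheta<(1-\delta)^2\kappa$. Lemma 6 gives

$$\mathbb E[e^{-\vartheta\Delta};\mathcal G_\delta^c]\le e^{-c\beta}\le e^{-c/\xi}.$$

On $\mathcal G_\delta\cap\mathcal T^c$, use (D.6), Cauchy–Schwarz and (A3), noting that $B/t^3=o(1/\xi)$. This proves (A5), and Proposition 4 gives part (a).

Suppose $\kappa<1$. By (6), $\mathbb Ee^{-\Delta}\ge e^{c\beta}$. The event $\mathcal G_{\delta/2}$ contributes only $e^{o(\beta)}$ to this expectation. The event $\mathcal M^c$ contributes at most $Ce^{C\beta-ct^3/\xi}$, which tends to zero because $t^3/\xi\asymp t\beta$.

The posterior therefore concentrates on $\mathcal M\setminus\mathcal G_{\delta/2}$. There (C.4) gives $z\ge(1-\delta/2)t-O(\log t)$, so $K_{11}^{(L)}\ge(L^2/\beta)^{1-\delta}$ for large $L$.

On the other hand, for $O=K_{11}^{(L)}$ we have $T_0=r_1^2$ and $T_k=O(\varepsilon^k)$. By Proposition 4, the approximation in (5) is also $r_1^2+O(\varepsilon)$. This proves part (b). ∎
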